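# Near-Oracle Estimation for Monotone Generalized Linear Models with Ill-Conditioned Transforms and Random Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalized linear model (GLM), a vector $x\in\mathbb R^n$ is estimated from $m$ noisy, possibly nonlinear measurements of $z=Ax$. Convergent variants of approximate message passing can be run with any transform $A$, but their guarantees require convex penalties and do not bound the estimation error. This paper gives a polynomial-time estimator whose error in $z$ is close to that of a support-aware genie, with no incoherence or restricted eigenvalue condition on $A$. Let $N$ bound $m$, $n$ and the inverse noise level $1/\sigma$. We assume that the channel has a smooth, strictly increasing mean response, and that $x$ has independent Gaussian entries with arbitrary unknown variances, which may be zero. The regularity constants of the channel and the prior variance of each $z_i$ must be at most a small power of $N$, depending on a fixed $\epsilon>0$. With high probability, the squared error in $z$ is then at most $N^\epsilon\sigma^2$ times one plus the effective dimension of the genie's problem. A similar bound holds for sparse vectors with randomly perturbed nonzero entries. Examples include logistic regression, Poisson regression and dithered one-bit sensing with outputs of bounded variance.

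## I. Introduction

Suppose that $y_1,\dots,y_m$ are conditionally independent given $z=Ax$, and that the law of $y_i$ depends only on $z_i$. The matrix $A\in\mathbb R^{m\times n}$, with columns $a_j$, is known. If $x$ has $k$ nonzero entries and the channel has noise level $\sigma$, a genie that knows the support can estimate $z$ with squared error of order $\sigma^2k$. Exhaustive search over supports loses only a logarithmic factor, whatever $A$ is [4], [5].

Guarantees of this quality for efficient methods depend on $A$. Generalized approximate message passing (GAMP) is understood precisely for i.i.d. transforms [2], [3]. Methods based on $\ell_1$ penalties need a restricted eigenvalue or compatibility condition. Without one, their standard guarantee is the *slow rate* $\sigma\sqrt{\log n}\sum_j|x_j|\|a_j\|$ [6], [7].

Rangan, Fletcher, Schniter and Kamilov [1] introduced ADMM-GAMP to make GLM inference reliable for general transforms. They proved convergence for smooth, strictly convex penalties. Their experiments suggested much more. With a Bernoulli–Gaussian prior and ill-conditioned transforms, the method stayed fairly close to the genie under Gaussian noise, and it remained stable under a one-bit channel. This raises the question addressed here: *can an efficient method approach the genie for a sparse prior and a nonlinear channel, however badly $A$ is conditioned?*

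We answer this affirmatively, up to a factor $N^\epsilon$, for the error in $z$. The result requires a smooth monotone channel, outputs of moderate prior variance, and Gaussian randomness in the nonzero coefficients. The support may be chosen adversarially together with $A$.

For example, take logistic regression with any matrix of $\pm1$ features, any support of size $k$, and independent $\mathcal N(0,1/k)$ coefficients on that support. The slow rate bounds $\|A(\hat x-x)\|^2/m$ by about $\sqrt{k/m}$. Our estimator achieves $N^\epsilon k/m$ with high probability.

The estimator enlarges a set of columns over a constant number of rounds. The principle is that a relevant column far from the span of this set should correlate with the residual, because its coefficient is random. However, the set is chosen from the data, so earlier rounds may use up that randomness.

This difficulty is particularly severe for nonlinear channels. Even when a column is almost fitted, its coefficient still affects the slope of the channel and the noise distribution in all $m$ rows. The residual therefore keeps revealing it. We resolve this by letting the algorithm act only on noisy versions of two denoised quantities. The additional information that these reveal, summed over all coefficients, is controlled by the current estimation error.

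## II. Channels, Priors and Examples

Throughout, $0<\sigma\le1$, $N\ge\max\{m,n,1/\sigma\}$ and $L\ge2$. Scalar functions act on vectors componentwise, and $a.b$ is the componentwise product. A centered variable $X$ is $L$-sub-Gaussian if $\mathbb Ee^{uX}\le e^{L^2u^2/2}$ for all $u$.

### A. The Channel

**Assumption 1.** The observations have the form
$$y_i=\mu_i(z_i)+\sigma\xi_i(z_i),\tag{1}$$
where:

(a) The function $\mu_i$ is known, $1/L\le\mu_i'\le L$, and $\mu_i'$ is $L$-Lipschitz.

(b) The $\xi_i$ are independent random functions, independent of $x$. Each is $L$-Lipschitz and is continuously differentiable outside a fixed finite set. For each $s$, the variable $\xi_i(s)$ is centered and $L$-sub-Gaussian.

This includes a monotone output nonlinearity followed by additive or signal-dependent noise. Discrete channels are not of the form (1), but they can be converted to it.

**Lemma 1.** Consider any componentwise channel. Suppose there are known statistics $\psi_i(y_i)\in[-\frac12,\frac12]$ whose means $\mu_i(s)=\mathbb E[\psi_i(y_i)\mid z_i=s]$ satisfy Assumption 1(a) on $[-B,B]$. Replace each $y_i$ by $3U_i$, where $U_i$ is drawn from the density $(1+\psi_i(y_i)u)/2$ on $[-1,1]$. The new data can be coupled with data satisfying Assumption 1, with $\sigma=1$ and constant $3L$, so that the two agree whenever $\|z\|_\infty\le B$.

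*Proof:* See Appendix A.

For the following examples, let each $z_i$ be centered Gaussian with variance at most a positive number $\nu$. Put $B=2\sqrt{\nu\ln N}$, so that $\Pr(\|z\|_\infty>B)\le2/N$.

- *Logistic regression.* Take $\psi(y)=y-\frac12$. Then $\mu'\ge e^{-B}/4$, so $L=N^{o(1)}$ suffices when $\nu=o(\ln N)$.
- *Poisson regression with rate $e^{z_i}$.* Take $\psi(y)=\frac12-(1-e^{-B})^y$. Then $\mu(s)=\frac12-\exp(-e^{s-B})$ and $\mu'\ge e^{-2B-1}$. Again $\nu=o(\ln N)$ suffices.
- *Dithered one-bit sensing.* Let $y_i$ be the sign of $z_i$ plus an independent uniform variable on $[-2B,2B]$. With $\psi(y)=y/2$ we have $\mu(s)=s/(4B)$.

### B. The Prior

**Assumption 2.** We have $\operatorname{var}(z_i)\le L$ for all $i$, and one of the following holds.

(a) *Unknown variances.* The entries $x_j\sim\mathcal N(0,v_j)$ are independent, with arbitrary $v_j\ge0$. In this case put
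$$C=A\operatorname{Diag}(v)A^{\mathsf T},\qquad k_{\rm eff}=\operatorname{tr}\big[C(C+\sigma^2I)^{-1}\big],\qquad k=1+k_{\rm eff}.$$

(b) *Perturbed sparse vector.* The vector $x$ is supported on a fixed set of size $k\ge1$. On that set the entries $x_j\sim\mathcal N(x_j^0,s_j^2)$ are independent, with $s_j>0$ and $|x_j^0|\le Ls_j$.

The algorithm is not given these parameters. In case (a), $k_{\rm eff}$ is at most the number of nonzero variances, and it can be much smaller. By conditioning on $v$, this case covers Bernoulli–Gaussian priors and other Gaussian scale mixtures, even with dependent scales, whenever $v$ satisfies the variance bound. Case (b) is a smoothed model in the sense of Spielman and Teng [14], in which only the nonzero coefficients are perturbed.

## III. Estimation via Noisy Reweighting

### A. Two Convex Fits

For $J\subseteq[n]$, let $P_J$ be the orthogonal projection onto the span of $\{a_j:j\in J\}$, and let $\Pi_J=I-P_J$. When $J$ is clear, we write $\Pi$ for $\Pi_J$ and put $\hat a_j=\Pi a_j/\|\Pi a_j\|$, with $\hat a_j=0$ if $\Pi a_j=0$.

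Let $\Phi$ be a smooth convex function of $\Pi u$. Define a fit $\zeta$ and its residual $u$ by
$$u=y-\mu(\zeta),\qquad P_Ju=0,\qquad\Pi\zeta=\nabla\Phi(u).\tag{2}$$
These are the optimality conditions of the strongly convex problem
$$\min_{u:\,P_Ju=0}\ \Phi(u)+\sum_i\int_0^{y_i-u_i}\mu_i^{-1}(s)\,ds,$$
so they have a unique solution. We use two choices of $\Phi$.

The choice $\Phi=0$ gives $(\zeta^0,u^0)$. Here $\zeta^0=\zeta_J^0$ minimizes the loss
$$f(\zeta)=\sum_i\Big(\int_0^{\zeta_i}\mu_i(s)\,ds-y_i\zeta_i\Big)$$
over the span of the columns in $J$.

The choice
$$\Phi(u)=\frac{\tau^2}{n}\sum_{j=1}^n\cosh\big(\langle\hat a_j,u\rangle/\tau\big)\tag{3}$$
gives $(\zeta^1,u^1)$. This is a smooth analogue of an $\ell_1$-penalized fit in which the columns in $J$ are not penalized.

### B. The Algorithm

Fix an integer $R\ge12$ and set
$$\Lambda=N^{1/R},\qquad K=N^{1/R^2},\qquad T=2R^2,\qquad\tau_t=\sigma\Lambda K^{T+1-t}.$$

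> **Algorithm 1: Noisy reweighting**
>
> For each power of two $G\in[1,N^2]$, set $D=\lceil\Lambda^2K^2G\rceil$, $J_0^+=\emptyset$, and $h_j=0$ for all $j$. For $t=1,\dots,T$:
>
> 1. *Sample.* Draw $l$ uniformly from $\{0,\dots,D-1\}$. Draw $l$ indices independently, with probabilities proportional to $\Lambda^{h_j}$. Add them to $J_{t-1}^+$ to form $J_t$.
> 2. *Fit.* Compute $(\zeta_t^0,u_t^0)$ and $(\zeta_t^1,u_t^1)$ with $J=J_t$ and $\tau=\tau_t$.
> 3. *Add noise.* With $\Pi_t=\Pi_{J_t}$ and fresh independent $g_t,g_t'\sim\mathcal N(0,I_m)$, put
> $$p_t=\Pi_t\zeta_t^1+\tau_tg_t,\qquad r_t=u_t^0-u_t^1+\tau_tg_t'.$$
> 4. *Reweight.* Flag every $j$ with $|\langle\hat a_j,r_t\rangle|>10\tau_t\ln N$, and increase its count $h_j$ by one.
> 5. *Pursue.* Run $G$ steps of orthogonal matching pursuit on $\Pi_tp_t$ with dictionary $\{\hat a_j\}$. Add the chosen indices to $J_t$ to form $J_t^+$.
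>
> Among the sets $J_T^+$ obtained for the different $G$, choose $\hat J$ minimizing $f(\zeta_J^0)+\Lambda\sigma^2|J|$. Return a vector $\hat x$ supported on $\hat J$ with $A\hat x=\zeta_{\hat J}^0$.

A step of orthogonal matching pursuit selects the dictionary element most correlated with the current residual, and then projects the target onto all elements selected so far.

Within a run, the data affect later rounds only through $p_t$ and $r_t$. The subtraction of $u_t^1$ is essential. It barely changes the tested correlations, but it removes the high-dimensional, signal-dependent noise from $u_t^0$.

### C. Computational Cost

We count real arithmetic operations, random draws, and evaluations of elementary functions and of $\mu_i$, $\mu_i^{-1}$ and their integrals. The algorithm solves $O(R^2\log N)$ smooth convex problems and performs polynomially many other operations. It therefore runs in polynomial time for fixed $R$.

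We analyze exact fits. Accuracy $\sigma N^{-10}$ is enough: it changes the law of each pair $(p_t,r_t)$ by $O(N^{-10})$ in total variation, and has a negligible effect on the final selection.

## IV. Error Analysis

### A. Main Result

**Theorem 1.** For every $\epsilon\in(0,1]$ there exist $\alpha>0$ and $N_0$ with the following property. Suppose that $N\ge N_0$ and that Assumptions 1 and 2 hold with $L\le N^\alpha$. Then Algorithm 1 with $R=\lceil12/\epsilon\rceil$ satisfies
$$\|A(\hat x-x)\|^2\le N^\epsilon\sigma^2k,\qquad\|\hat x\|_0\le N^\epsilon k\tag{4}$$
with probability at least $1-N^{-\alpha}$ over $x$, the channel and the algorithm.

For a channel converted by Lemma 1, the same holds with the failure probability increased by $\Pr(\|z\|_\infty>B)$.

*Proof:* See Appendix F.

In case (a), let $\mathrm{MSE}_{\rm genie}$ be the minimum mean squared error for estimating $z$ from the original observations when $v$ is known.

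**Corollary 1.** In case (a) of Theorem 1, suppose also that each original likelihood is positive and continuously differentiable in $z_i$, with a centered score. Suppose its Fisher information satisfies $\mathbb E\,\mathcal I_i(z_i)\le L^2/\sigma^2$. Then, with $R=\lceil24/\epsilon\rceil$ and suitable $\alpha,N_0$,
$$\|A(\hat x-x)\|^2\le N^\epsilon\big(\sigma^2+\mathrm{MSE}_{\rm genie}\big)$$
with the probability stated in Theorem 1.

*Proof:* See Appendix F.

The corollary applies to the logistic and Poisson examples, and to (1) with additive Gaussian noise.

A comparable statement for $x$ needs some condition on $A$, since two columns may coincide. In case (b), suppose every set of at most $(N^\epsilon+1)k$ columns has least singular value at least $\kappa>0$. Then (4) immediately gives $\|\hat x-x\|^2\le N^\epsilon\sigma^2k/\kappa^2$.

### B. Steps of the Analysis

We write $X\lesssim Y$ if $X\le c(L\ln N)^cY$, where $c$ depends only on $R$. The proof uses a number of such factors that depends only on $R$. We choose $\alpha$ small and $N_0$ large enough that each is at most $\Lambda^{1/4}$.

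The first lemma puts the two priors in a common form.

**Lemma 2.** We can write $z=z^0+F\omega$, with $\omega$ standard Gaussian, and find a deterministic set $S$ with $|S|\lesssim k$, scales $s_j>0$, and vectors $o_j$ with $\|o_j\|\le1$, such that $d_j=Fo_j$ satisfies
$$\|d_j-s_ja_j\|\le\sigma\quad(j\in S),\qquad\sum_{j\in S}(d_j)_i^2\le L\quad(i\le m).\tag{5}$$
Moreover, with probability $1-O(N^{-10})$,
$$z=\sum_{j\in S}c_ja_j+b,\qquad|c_j|\lesssim s_j,\qquad\|b\|^2\lesssim\sigma^2k.\tag{6}$$

*Proof:* See Appendix B.

We analyze the run with $\Lambda^8k\le G<2\Lambda^8k$, which exists because $k\le N+1$. Every set $J$ in this run has at most $T(D+G)$ elements. Hence
$$\sigma^2(|J|+k)\lesssim\sigma^2D\lesssim\tau_T^2G.\tag{7}$$

For $j\in S$, define the *exposure* of column $j$, its running maximum, and the total exposure:
$$e_{j,t}=\frac{s_j\|\Pi_ta_j\|}{\tau_t},\qquad\bar e_{j,t}=\max\{1,e_{j,0},\dots,e_{j,t}\},\qquad G_t=\sum_{j\in S}\bar e_{j,t},$$
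where $\Pi_0=I$. By (5), $s_j\|a_j\|\le\sigma+\sqrt{mL}$, while $\tau_0\ge\Lambda KN$. So $e_{j,0}\le1$. Since the sets $J_t$ increase,
$$\bar e_{j,t}\le K\bar e_{j,t-1}.\tag{8}$$

Let $h_{j,t}$ be the count after round $t$, and let $W_t=\sum_{j=1}^n\Lambda^{h_{j,t}}$. Define
$$\mathcal A_t=\{G_{t-1}\le G,\ W_{t-1}\le3n\},\qquad1\le t\le T+1.$$
These events decrease with $t$, and $\mathcal A_1$ always holds. We will show that $\mathcal A_{T+1}$ is likely.

**Lemma 3 (accuracy).** There is an event $\mathcal E$ of probability $1-O(N^{-10})$ on which, for every $J$,
$$\|\zeta_J^0-z\|^2\lesssim\|\Pi_Jz\|^2+\sigma^2(|J|+k).\tag{9}$$
On $\mathcal E\cap\mathcal A_t$ we have
$$\|\Pi_{J_{t-1}^+}z\|^2\lesssim\tau_{t-1}^2G.\tag{10}$$
If also $t\le T$, and $\Phi_t$ denotes (3) in round $t$, then
$$\|\zeta_t^0-z\|^2+\|\zeta_t^1-z\|^2+\Phi_t(u_t^1)\lesssim K^2\tau_t^2G,\tag{11}$$
$$|\langle\hat a_j,r_t-u_t^0\rangle|\le5\tau_t\ln N\quad\text{for all }j.\tag{12}$$

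*Proof:* See Appendix C.

Let $q_t=(\Pi_t\zeta_t^1,\ u_t^0-u_t^1)$ be the noiseless part of $(p_t,r_t)$, and let $\theta_{j,t}=\langle\hat a_j,u_t^0\rangle/\tau_t$. Write $\partial_j$ for the derivative with respect to $\omega$ in direction $o_j$, holding $J_t$ and the functions $\xi_i$ fixed.

**Lemma 4 (sensitivity).** Almost surely on $\mathcal E\cap\mathcal A_t$, for $t\le T$, there are numbers $\lambda_{j,t}\ge0$, $j\in S$, with
$$\frac{\|\partial_jq_t\|}{\tau_t}\lesssim e_{j,t}+\lambda_{j,t},\qquad e_{j,t}\le L\,\partial_j\theta_{j,t}+\lambda_{j,t},\qquad\sum_{j\in S}\lambda_{j,t}\lesssim K\sqrt{kG}.\tag{13}$$
Without restriction to any event, $\|\partial_jq_t\|/\tau_t$, $|\partial_j\theta_{j,t}|$ and $e_{j,t}$ are all $\lesssim N^{3/2}$.

*Proof:* See Appendix D.

The terms $\lambda_{j,t}$ account for the nonlinear channel. Their sum grows only as $\sqrt G$, which allows the bound on $G_t$ to close.

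**Lemma 5 (exposure and weights).** For $1\le t\le T$,
$$\Pr(\mathcal A_t,\ G_t>G)\lesssim1/\Lambda,\tag{14}$$
$$\Pr\big(\mathcal E,\ \mathcal A_t,\ W_t>(1+1/T)W_{t-1}\big)\lesssim1/\Lambda.\tag{15}$$

*Proof:* See Appendix E.

The idea behind (14) is as follows. When a column is flagged, its exposure grows by at most a factor $K$. This can happen only about $2R$ times, because the total weight stays bounded. When it is not flagged, integration by parts shows that a large increase in its exposure is unlikely.

## V. Relationship to Earlier Methods

Like ADMM-GAMP [1], Algorithm 1 alternates convex inner problems with a gradual outer update. It does not minimize a Bethe free energy or return posterior marginals, and Theorem 1 makes no claim about ADMM-GAMP itself.

The closest result known to us is that of Chandrasekaran, Meka and Stavropoulos [11]. They treat the linear model with arbitrary $A$ and a uniformly random support. Their error per row is of order $k^2/\sqrt m$, up to logarithmic factors. Theorem 1 gives $N^\epsilon k/m$, for nonlinear channels and arbitrary supports. The hypotheses are not nested, since [11] allows arbitrary nonzero coefficients.

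Other results for the linear model restrict the transform. They require incoherence [8], few outlying eigenvalues [9], or partial random rotation [10].

There is evidence that some randomness in the signal is necessary. For adversarial coefficients, finding a sparse predictor is hard already under Gaussian noise [12], [13]. Under a projection games conjecture, this remains so when the sparsity may be inflated by a small power of $n$ [13].

Several ingredients have precedents:

- Sampling by weight and increasing the weights of violators follows Clarkson [15].
- Projecting out a small set of columns and renormalizing the rest appears in [11].
- Adding noise to limit dependence between rounds comes from adaptive data analysis [16].
- The integration by parts is a form of Stein's identity [17].
- The pursuit estimate is from [18], and Lemma 2 uses ridge leverage sampling [19].

## Conclusions

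For smooth monotone channels and outputs of moderate variance, Gaussian randomness in the coefficients can replace conditioning assumptions on the transform. The cost is a factor $N^\epsilon$ in the error for $z$.

The result has limitations. The guarantee holds with high probability, not in expectation, and the constants are too large for practical use. Noiseless one-bit measurements, which were simulated in [1], are not covered. It also remains open whether $N^\epsilon$ can be replaced by a polylogarithmic factor.

## Appendix A: Proof of Lemma 1

Given $z$, the $U_i$ are independent with densities $(1+\mu_i(z_i)u)/2$. For $|a|\le\frac12$, let $Q(a,\cdot)$ be the quantile function of the density $(1+au)/2$. Its distribution function is $(u+1)/2+a(u^2-1)/4$, so implicit differentiation gives
$$\frac{\partial Q}{\partial a}=\frac{1-Q^2}{2(1+aQ)}\in[0,1].$$
For $V$ uniform on $[0,1]$, we have $\mathbb E[3Q(a,V)]=a$.

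Realize $U_i=Q(\mu_i(z_i),V_i)$ with independent uniform $V_i$ that are independent of $x$. Let $\bar s$ be the point of $[-B,B]$ nearest to $s$, and put
$$\xi_i(s)=3Q(\mu_i(\bar s),V_i)-\mu_i(\bar s).$$
This function is $2L$-Lipschitz and continuously differentiable away from $\pm B$. Each value is centered and lies in an interval of length 6, so it is 3-sub-Gaussian.

Outside $[-B,B]$, replace $\mu_i$ by its tangent lines at the endpoints. The resulting model satisfies Assumption 1, and it returns $3U_i$ whenever $|z_i|\le B$. ∎

## Appendix B: Proof of Lemma 2

In case (b), let $S$ be the support, let $F$ have columns $s_ja_j$, and let the $o_j$ be coordinate vectors. Then (5) is immediate. Gaussian tails give (6) with $c_j=x_j$ and $b=0$.

In case (a) we may assume $k_{\rm eff}>0$, since otherwise $z=0$ and $S=\emptyset$ works. Put $C_\sigma=C+\sigma^2I$ and $\ell_j=a_j^{\mathsf T}C_\sigma^{-1}a_j$, so that $\sum_jv_j\ell_j=k_{\rm eff}$.

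Draw $k'=\lceil30k\ln N\rceil$ independent indices with probabilities $v_j\ell_j/k_{\rm eff}$. Let $\Gamma$ be the sum over these draws of $\beta a_ja_j^{\mathsf T}/\ell_j$, where $\beta=k_{\rm eff}/k'$. Then $\mathbb E\Gamma=C$.

After conjugation by $C_\sigma^{-1/2}$, the centered summands have norm at most $\beta$, and the sum of their expected squares has norm at most $\beta$. The matrix Bernstein inequality [20] gives
$$\Pr\big(\|C_\sigma^{-1/2}(\Gamma-C)C_\sigma^{-1/2}\|\ge\tfrac12\big)\le2m\exp\Big(-\frac{1/8}{\beta+\beta/6}\Big)<1.$$
Fix an outcome outside this event. Merge repeated indices and write $\Gamma=\sum_{j\in S}4s_j^2a_ja_j^{\mathsf T}$. With $\Gamma_\sigma=\Gamma+\sigma^2I$,
$$\tfrac12C_\sigma\preceq\Gamma_\sigma\preceq\tfrac32C_\sigma.$$
In particular, $s_j^2\ell_j\le1$.

Take $F=C^{1/2}$ and $o_j=s_jC^{1/2}C_\sigma^{-1}a_j$. Then $\|o_j\|^2\le s_j^2\ell_j\le1$, and $s_ja_j-d_j=\sigma^2s_jC_\sigma^{-1}a_j$ has norm at most $\sigma$. Also
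$$\sum_{j\in S}d_jd_j^{\mathsf T}=\tfrac14CC_\sigma^{-1}\Gamma C_\sigma^{-1}C\preceq C.$$
Since $C_{ii}\le L$, this proves (5).

Finally, set $c_j=4s_j^2a_j^{\mathsf T}\Gamma_\sigma^{-1}z$ and $b=\sigma^2\Gamma_\sigma^{-1}z$. These are centered Gaussian, and $z=\sum_jc_ja_j+b$. Using $C\preceq2\Gamma_\sigma$,
$$\operatorname{var}(c_j)\le32s_j^4a_j^{\mathsf T}\Gamma_\sigma^{-1}a_j\le8s_j^2,\qquad\mathbb E\|b\|^2\le\sigma^2\operatorname{tr}(\Gamma_\sigma^{-1}C)\le2\sigma^2k_{\rm eff}.$$
Gaussian tails give (6). ∎

## Appendix C: Proof of Lemma 3

**The event $\mathcal E$.** We use the following consequence of [21]. If $X$ has independent centered $L$-sub-Gaussian entries and $Q\succeq0$, then
$$\Pr\big(X^{\mathsf T}QX>L^2(2\operatorname{tr}Q+3u\|Q\|)\big)\le e^{-u}.\tag{16}$$
Given $z$, this applies to $\xi(z)$. It also applies to $\xi'(z)$, whose entries are bounded by $L$ and are centered by dominated convergence. We set $\xi_i'=0$ on the exceptional finite sets.

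Put $w_0=\sigma\xi(z)$ and $w_j=\sigma\xi'(z).d_j$ for $j\in S$. For $I\subseteq[n]$, the sum $\sum_{j\in S}\|P_Iw_j\|^2$ is a quadratic form in $\sigma\xi'(z)$. Its matrix is the entrywise product of $P_I$ and $\sum_jd_jd_j^{\mathsf T}$. By (5) and the Schur product theorem, this matrix is positive semidefinite, with trace at most $L|I|$ and norm at most $L$.

Let $\mathcal E$ be the event that (6) and the following hold, for a large absolute constant $c_0$.

(E1) For all $I\subseteq[n]$,
$$\mathcal Q(I):=\sum_{j\in S\cup\{0\}}\|P_Iw_j\|^2\le\rho|I|,\qquad\rho=c_0L^3\sigma^2\ln N.$$

(E2) In every round and for every $I$, the projection of $g_t$ onto $\operatorname{span}\{\hat a_j:j\in I\}$ has squared norm at most $c_0|I|\ln N$.

(E3) In every round, $|\langle\hat a_j,g_t'\rangle|\le\ln N$ for all $j$. For $j\in S$,
$$|\langle\omega,o_j\rangle|\le\ln N,\qquad|\langle(g_t,g_t'),\partial_jq_t\rangle|\le\|\partial_jq_t\|\ln N.$$

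For (E1) and (E2), apply (16) with $u=13|I|\ln N$ and take a union bound over $I$. For (E3), use Gaussian tails. In both cases, $(g_t,g_t')$ is independent of $(J_t,\omega,\xi)$. Thus $\Pr(\mathcal E^c)=O(N^{-10})$.

**Splitting the noise.** Assume (E1). Given $J$, choose $I\supseteq J\cup S$ maximizing $\mathcal Q(I)-2\rho|I|$. Comparison with $J\cup S$ gives $|I|\le2|J\cup S|$. Adding any further index $l$ increases $\mathcal Q$ by at most $2\rho$. Since $\|\Pi_Ia_l\|\le\|\Pi_Ja_l\|$, we obtain
$$\mathcal Q(I)\le2\rho|J\cup S|,\qquad\sum_{j\in S\cup\{0\}}\langle\hat a_l,\Pi_Iw_j\rangle^2\le2\rho\quad\text{for all }l.\tag{17}$$

**The fits.** Let $(\zeta,u)$ solve (2). Put $\delta=\zeta-z$, $w'=P_Iw_0$ and $w''=\Pi_Iw_0$. Then
$$\mu(\zeta)-\mu(z)=w'+(w''-u),$$
and $w''-u$ lies in the range of $\Pi$. The bounds on $\mu'$ give
$$\frac{\|\delta\|^2}{L}\le\langle w',\delta\rangle+\langle w''-u,\nabla\Phi(u)-\Pi z\rangle,\qquad\|w''-u\|\le L\|\delta\|+\|w'\|.\tag{18}$$
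For $\Phi=0$, this yields $\|\delta\|^2\lesssim\|w'\|^2+\|\Pi z\|^2$, which proves (9). Only (E1) was used for this bound.

Now consider the penalized fit in round $t$, on $\mathcal E\cap\mathcal A_t$, and write $\tau=\tau_t$. By (8), $G_t\le KG$. By (6),
$$\Pi z=\bar z+\Pi b,\qquad\bar z=\sum_{j\in S}\beta_j\hat a_j,\qquad\|\beta\|_1\lesssim\tau G_t.\tag{19}$$
By (17), $|\langle\hat a_l,w''\rangle|\le\sqrt{2\rho}\le\tau$, so $\Phi(w'')\le2\tau^2$.

Put $Y=\Phi(u)/\tau^2\ge1$. From (3),
$$|\langle\hat a_l,u\rangle|\le\tau\ln(2nY)\quad\text{for all }l.\tag{20}$$
Convexity and (20) give
$$\langle w''-u,\nabla\Phi(u)\rangle\le\tau^2(2-Y),\qquad|\langle w''-u,\bar z\rangle|\le\tau\|\beta\|_1\big(1+\ln(2nY)\big).$$
Insert these in (18), bound the terms involving $w'$ and $b$ by Young's inequality, and use (7). The result is
$$\|\delta\|^2/\tau^2+Y\lesssim G+G_t\ln(2nY).$$
Since $G$ and $G_t$ are at most $KN^2$, this forces $2nY\le N^4$. Hence
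$$\|\zeta_t^1-z\|^2+\Phi_t(u_t^1)\lesssim\tau_t^2(G+G_t).\tag{21}$$
Now (20) and (E3) prove (12).

**The pursuit step.** For $t=1$, (10) follows from $\|z\|^2\lesssim k^2N\lesssim\tau_0^2G$. It remains to prove (10) for $t+1$ on $\mathcal E\cap\mathcal A_{t+1}$, where $G_t\le G$.

Let $p=\Pi_tp_t$, let $\hat p_l$ be its fit after $l$ pursuit steps, and put $\Delta_l=\|p-\hat p_l\|^2-\|p-\bar z\|^2$. We recall the argument of [18]. Since $\|p-\hat p_l\|^2=\langle p-\hat p_l,p\rangle$,
$$\tfrac12\Delta_l\le\langle p-\hat p_l,\bar z\rangle\le\|\beta\|_1\max_j|\langle p-\hat p_l,\hat a_j\rangle|.$$
So $\Delta_{l+1}\le\Delta_l-\Delta_l^2/(4\|\beta\|_1^2)$ while $\Delta_l>0$, and therefore $\Delta_G\le4\|\beta\|_1^2/G$. Expanding the squares,
$$\|\hat p_G-\bar z\|^2\le2\langle p-\bar z,\hat p_G-\bar z\rangle+4\|\beta\|_1^2/G.$$
Here $p-\bar z=\Pi_t(\zeta_t^1-z+b)+\tau_t\Pi_tg_t$. The vector $\hat p_G-\bar z$ lies in the span of at most $G+|S|$ dictionary elements. By (E2), (19) and (21), we get $\|\hat p_G-\bar z\|^2\lesssim\tau_t^2G$.

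The vector $P_{J_t}z+\hat p_G$ lies in the span of the columns in $J_t^+$, and its distance from $z$ is at most $\|\hat p_G-\bar z\|+\|b\|$. This proves (10).

Finally, (11) follows from (7), (9), (10) and (21), since $\tau_{t-1}=K\tau_t$. ∎

## Appendix D: Proof of Lemma 4

By the implicit function theorem, the solution of (2) is continuously differentiable in $y$. Almost surely, $\partial_jy=Md_j+w_j$, where $M=\operatorname{Diag}(\mu'(z))$.

Consider either fit in round $t$. Put $\hat M=\operatorname{Diag}(\mu'(\zeta))$ and $H=\nabla^2\Phi(u)$. Take $I$ as in (17), for $J=J_t$, and define
$$\phi_j=(M-\hat M)d_j+P_Iw_j,\qquad\tilde w_j=\Pi_Iw_j,\qquad\eta_j=\partial_ju-\tilde w_j.$$
The set $I$ only decomposes the derivatives at the given point and is not itself differentiated. The vector $\eta_j$ lies in the range of $\Pi$. Differentiating (2) gives
$$\partial_j\zeta=d_j+\hat M^{-1}(\phi_j-\eta_j),\tag{22}$$
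$$(\Pi\hat M^{-1}\Pi+H)\eta_j=\Pi d_j+\Pi\hat M^{-1}\phi_j-H\tilde w_j.\tag{23}$$

Take the inner product of (23) with $\eta_j$, and use $-\eta_j^{\mathsf T}H\tilde w_j\le\eta_j^{\mathsf T}H\eta_j+\frac14\tilde w_j^{\mathsf T}H\tilde w_j$. Together with (22), this yields
$$\|\eta_j\|+\|\Pi\partial_j\zeta\|\lesssim\|\Pi d_j\|+\|\phi_j\|+(\tilde w_j^{\mathsf T}H\tilde w_j)^{1/2}.\tag{24}$$
The possibly large vector $\tilde w_j$ is the same for both fits, so it cancels:
$$\partial_j(u^0-u^1)=\eta_j^0-\eta_j^1.$$
Here and below, superscripts identify the fit. Define
$$\gamma_j=1+\big(\|\phi_j^0\|+\|\phi_j^1\|+(\tilde w_j^{\mathsf T}H^1\tilde w_j)^{1/2}\big)/\tau_t.$$
Then (5) and (24) give $\|\partial_jq_t\|/\tau_t\lesssim e_{j,t}+\gamma_j$.

For the unpenalized fit, $H=0$. On the range of $\Pi$, the operator $\Pi\hat M^{-1}\Pi$ has a symmetric inverse with spectrum in $[1/L,L]$. Also $\langle\hat a_j,\tilde w_j\rangle=0$, because $J\cup\{j\}\subseteq I$. By (5) and (23),
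$$\tau_t\,\partial_j\theta_{j,t}=\langle\hat a_j,\eta_j^0\rangle\ge s_j\|\Pi a_j\|/L-L\sigma-L^2\|\phi_j^0\|.$$
Thus the first two bounds in (13) hold with $\lambda_{j,t}=L^3\gamma_j$.

To sum over $j$, use (5) and the Lipschitz bound on $\mu'$:
$$\sum_{j\in S}\|(M-\hat M)d_j\|^2\le L^2\sum_i(\zeta_i-z_i)^2\sum_{j\in S}(d_j)_i^2\le L^3\|\zeta-z\|^2.$$
By (7) and (17), $\sum_j\|P_Iw_j\|^2\lesssim\tau_t^2G$.

The matrix $H^1$ is a nonnegative combination of the $\hat a_l\hat a_l^{\mathsf T}$, with coefficients summing to $\Phi_t(u_t^1)/\tau_t^2$. So (17) also gives
$$\sum_{j\in S}\tilde w_j^{\mathsf T}H^1\tilde w_j\le2\rho\,\Phi_t(u_t^1)/\tau_t^2\le\Phi_t(u_t^1).$$
By (11), $\sum_j\gamma_j^2\lesssim K^2G$. Cauchy–Schwarz now gives the last bound in (13).

For the unconditional bounds, repeat (22)–(24) with $\tilde w_j=0$ and $\phi_j=(M-\hat M)d_j+w_j$. All derivatives of the fits and residuals are then $\lesssim\|d_j\|\le\sqrt{NL}$. Also $s_j\|a_j\|\lesssim\sqrt N$ and $\tau_t\ge1/N$. ∎

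## Appendix E: Proof of Lemma 5

**Proof of (14).** Define $X_0=|S|$ and
$$X_t=\mathbb E\Big[\mathbf1_{\mathcal A_t}\sum_{j\in S}K^{-h_{j,t}}\bar e_{j,t}\Big].$$
Fix $t$ and put $\chi_j=\mathbf1_{\mathcal A_t}K^{-h_{j,t-1}}\in[0,1]$.

If $j$ is flagged in round $t$, then $K^{-h_j}\bar e_j$ does not increase, by (8). Otherwise, $\bar e_{j,t}\le\bar e_{j,t-1}+e_{j,t}$. Therefore
$$X_t\le X_{t-1}+\sum_{j\in S}\mathbb E\big[\chi_je_{j,t}\mathbf1\{j\text{ is not flagged in round }t\}\big].\tag{25}$$

Choose a smooth function $\Psi$ with $|\Psi|\le16\ln N$, $0\le\Psi'\le1$, and $\Psi'=1$ on $[-15\ln N,15\ln N]$. By (12), on $\mathcal E\cap\mathcal A_t$ every unflagged column has $\Psi'(\theta_{j,t})=1$. So on this event (13) gives
$$e_{j,t}\mathbf1\{j\text{ is not flagged}\}\le e_{j,t}\Psi'(\theta_{j,t})\le L\,\partial_j\big[\Psi(\theta_{j,t})\big]+\lambda_{j,t}.\tag{26}$$

Condition on the functions $\xi_i$, and consider the history
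$$\mathcal H=(J_1,p_1,r_1,\dots,J_{t-1},p_{t-1},r_{t-1},J_t).$$
The variable $\chi_j$ is a function of $\mathcal H$. The law of each $J_s$, given the preceding history, does not depend on $\omega$. For fixed $\mathcal H$, the joint density of $(\omega,\mathcal H)$ therefore depends on $\omega$ only through
$$\exp\Big(-\frac{\|\omega\|^2}{2}-\sum_{s<t}\frac{\|(p_s,r_s)-q_s(\omega)\|^2}{2\tau_s^2}\Big).$$
For fixed $\mathcal H$, the maps $q_s$ and $\theta_{j,t}$ are Lipschitz along $o_j$. Integration by parts in that direction gives
$$\mathbb E\big[\chi_j\,\partial_j[\Psi(\theta_{j,t})]\big]=\mathbb E\Big[\chi_j\Psi(\theta_{j,t})\Big(\langle\omega,o_j\rangle-\sum_{s<t}\frac{\langle(g_s,g_s'),\partial_jq_s\rangle}{\tau_s}\Big)\Big].\tag{27}$$

This identity is applied without conditioning on $\mathcal E$. By the unconditional bounds of Lemma 4, each integrand in (25) and (27) has $L^2$ norm $\lesssim N^{3/2}$. Inserting or removing $\mathbf1_{\mathcal E}$ thus changes each expectation by $\lesssim N^{3/2}N^{-5}$.

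On $\mathcal E\cap\mathcal A_t$, (E3) and (13) bound the absolute value of the last parenthesis in (27) by
$$\lesssim\ \bar e_{j,t-1}+\sum_{s<t}\lambda_{j,s}.$$
Combine this with (25)–(27), and sum over $j$ using (13). We obtain
$$X_t\lesssim X_{t-1}+K\sqrt{kG}.$$
Since $T$ depends only on $R$, it follows that $X_t\lesssim K\sqrt{kG}$ for all $t\le T$.

On $\mathcal A_t$ we have $\Lambda^{h_{j,t-1}}\le3n\le N^2$, so $h_{j,t}\le2R+1$. Using $K^R=\Lambda$ and $G\ge\Lambda^8k$, Markov's inequality gives
$$\Pr(\mathcal A_t,\ G_t>G)\le\frac{K^{2R+1}X_t}{G}\lesssim K^{2R+2}\sqrt{k/G}\le\frac1\Lambda.$$

**Proof of (15).** Condition on $\omega$, on $\xi$, and on all earlier rounds. Suppose that (E1) and (10) hold. Both are determined by this conditioning, and both hold on $\mathcal E\cap\mathcal A_t$.

Draw $D$ independent indices $j_1,\dots,j_D$ from the current weights, and put $J^{(l)}=J_{t-1}^+\cup\{j_1,\dots,j_l\}$. Step 1 is equivalent to choosing $J_t=J^{(l)}$ for an independent uniform $l<D$.

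Call $j$ *violated* for a set $J$ if $|\langle\hat a_j,u^0\rangle|\ge\tau_t$, with both vectors computed for $J$. Let $\pi_l$ be the fraction of the current weight carried by the indices violated for $J^{(l)}$. Given $j_1,\dots,j_l$, this is also the probability that $j_{l+1}$ is violated.

The gradient of $f$ at $\zeta^0$ is $-u^0$, and its Hessian has norm at most $L$. Adding a violated column therefore lowers the minimum of $f$ by at least $\tau_t^2/(2L)$.

On the other hand, the gradient at $\zeta^0_{J^{(D)}}$ is orthogonal to the columns in $J^{(D)}$. By (7), (9) and (10), the total decrease satisfies
$$f(\zeta^0_{J^{(0)}})-f(\zeta^0_{J^{(D)}})\le\frac L2\|\zeta^0_{J^{(0)}}-\zeta^0_{J^{(D)}}\|^2\lesssim K^2\tau_t^2G.$$
Consequently,
$$\frac1D\sum_{l<D}\mathbb E\pi_l\lesssim\frac{K^2G}{D}\le\frac1{\Lambda^2}.$$
Except with probability $\lesssim1/\Lambda$, the fraction violated for $J_t$ is thus at most $1/(T\Lambda)$.

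On $\mathcal E\cap\mathcal A_t$, every flagged index is violated, by (12). Multiplying the flagged weights by $\Lambda$ then increases the total by a factor of at most $1+1/T$. ∎

## Appendix F: Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Suppose that $\mathcal E$ holds and that none of the events in Lemma 5 occurs. Since $W_0=n$ and $(1+1/T)^T<3$, induction shows that $\mathcal A_{T+1}$ holds. The total failure probability is $\lesssim1/\Lambda$, which is at most $N^{-\alpha}$ for small $\alpha$.

By (7), (9) and (10), the candidate $J=J_T^+$ of the analyzed run satisfies
$$\|\zeta_J^0-z\|^2+\sigma^2|J|\lesssim\sigma^2D.$$

Let $\hat\zeta=A\hat x$. The gradient of $f$ at $z$ is $-w_0$, and the eigenvalues of its Hessian lie in $[1/L,L]$. The selection rule therefore gives
$$\frac{\|\hat\zeta-z\|^2}{2L}+\Lambda\sigma^2|\hat J|\le\frac L2\|\zeta_J^0-z\|^2+\Lambda\sigma^2|J|+\langle w_0,\hat\zeta-\zeta_J^0\rangle.$$
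The last term is at most
$$\frac{\|\hat\zeta-z\|^2}{4L}+\|\zeta_J^0-z\|^2+(L+1)\|P_{J\cup\hat J}w_0\|^2.$$
By (E1), $(L+1)\|P_{J\cup\hat J}w_0\|^2\le\frac12\Lambda\sigma^2(|J|+|\hat J|)$. Hence
$$\sigma^{-2}\|\hat\zeta-z\|^2+|\hat J|\lesssim\Lambda D\lesssim\Lambda^{11}K^2k.$$
Since $K^2\le\Lambda^{1/6}$, the left side is at most $\Lambda^{12}k\le N^\epsilon k$. This proves (4). The statement for converted channels follows from the coupling in Lemma 1. ∎

**Corollary 1.** Write $z=F\omega$ with $F=C^{1/2}$. The Bayesian Cramér–Rao inequality [22] states that the error covariance of any estimator of $\omega$ is at least
$$\big(I+F^{\mathsf T}\operatorname{Diag}(\mathbb E\,\mathcal I_i(z_i))F\big)^{-1}.$$
Applying it to the posterior mean gives
$$\mathrm{MSE}_{\rm genie}\ge\operatorname{tr}\big[C(I+L^2C/\sigma^2)^{-1}\big]\ge\sigma^2k_{\rm eff}/L^2.$$
Apply Theorem 1 with $\epsilon/2$, and take $\alpha\le\epsilon/4$ so that $L^2\le N^{\epsilon/2}$. ∎
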